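# It's Hard to Be Nearly Normal: The Limits of Cumulant-based Structure-agnostic Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the partially linear model, double machine learning (DML) is optimal when the treatment noise is Gaussian. Jin, Mackey and Syrgkanis showed that their ACE estimator improves on DML when the noise is independent of the covariates and its $(r+1)$-st cumulant has size at least $\delta$. They gave no lower bound for such noise. We characterize the minimax error in terms of $\delta$, the sample size $n$ and the nuisance errors, assuming that the treatment regression is learned at some polynomial rate. As long as $n\le\exp(c\delta^{-2/(r-1)})$, the better of DML and ACE is optimal up to a constant factor. Once $\log n\gg\delta^{-2/(r-1)}$, the minimax error is $n^{-1/2+o(1)}$, whatever the nuisance rates. For skewness ($r=2$) we locate the transition exactly. If ACE has bias $n^{-\alpha}/\delta$ with $\alpha<1/2$, it is optimal when $6(1-2\alpha)\delta^2\log n$ has a limit below one, and suboptimal by a power of $n$ when the limit exceeds one. The least favourable noise laws are truncated Gauss–Airy functions.

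## 1 Introduction

Structure-agnostic estimation asks how accurately a parameter can be learned from black-box nuisance estimates about which only error bounds are known (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). A basic example is the partially linear model of Robinson (1988),

$$
Y=\theta_0T+f_0(X)+\xi,\qquad T=g_0(X)+\eta,\qquad \mathbb E[\xi\mid X,T]=\mathbb E[\eta\mid X]=0. \tag{1}
$$

Suppose that $g_0$ and $q_0(X)=\mathbb E[Y\mid X]$ have been estimated with errors $\epsilon_1$ and $\epsilon_2$, and put $\bar\epsilon=\epsilon_1+\epsilon_2$. DML then has error $O(\epsilon_1\bar\epsilon+n^{-1/2})$ (Chernozhukov et al., 2018).

Building on Mackey et al. (2018), Jin, Mackey and Syrgkanis (2025), henceforth JMS, showed that the law of $\eta$ matters. For Gaussian noise they proved that the product $\epsilon_1\epsilon_2$ is unavoidable when $\epsilon_1$ is polynomially small. For noise independent of $X$ with $|\kappa_{r+1}(\eta)|\ge\delta$, their agnostic cumulant-based estimator (ACE) has error of order

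$$
\delta^{-1}\big(\epsilon_1^r\epsilon_2+\epsilon_1^{r+1}+n^{-1/2}\big). \tag{2}
$$

How far can (2) be improved? By the theorem of Marcinkiewicz (1939), a non-Gaussian law has infinitely many nonzero cumulants, so an ACE estimator of higher order is always available. JMS also prove that no non-Gaussian density solves the Gauss–Airy equation, which would obstruct the step from order two to order three. These facts suggest that (2) is never the final answer.

We show that (2) is nevertheless the final answer over a wide range of $\delta$. A probability density can solve the Gauss–Airy equation up to an exponentially small error, and detecting that error takes exponentially many samples. When $\epsilon_1^r\bar\epsilon$ exceeds $n^{-1/2}$ by a power of $n$, there are three regimes.

| Size of the cumulant | Minimax error | Attained by |
|---|---|---|
| $\delta\le\epsilon_1^{r-1}$ | $\epsilon_1\bar\epsilon$ | DML |
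| $\epsilon_1^{r-1}\le\delta\le c(\log n)^{-(r-1)/2}$ | $\epsilon_1^r\bar\epsilon/\delta$ | ACE of order $r$ |
| $\delta\ge C(\log n)^{-(r-1)/2}$ | $n^{-1/2}\exp\Theta(\delta^{-2/(r-1)})$ | a contour estimator |

Our contributions are as follows.

- In Section 3 we extend the Gaussian barrier to noise that approximately satisfies a Stein identity of order $r$. This shows that all three terms of (2), and the factor $\delta^{-1}$, are necessary. In the same range, combining cumulants of several orders gains only a constant factor.
- In Section 4 we analyze two estimators that take over when this barrier ends. One uses a kernel instrument placed far in the short tail of the noise.
- In Section 5 we obtain the minimax error and the exact constant in the transition for skewed noise.

**Related work.** To our knowledge, these are the first lower bounds matching a higher-order orthogonal estimator under independent non-Gaussian noise. Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) obtain sharp rates for (1) when the black box is a learner with a known function class. Their gains come from the learner rather than from the noise law. Bonhomme et al. (2026) and Escanciano and Terschuur (2026) study the information lost by imposing higher-order orthogonality on a moment function, whereas our lower bounds cover all estimators.

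Several tools are borrowed. Random labels on small cells follow Robins et al. (2009), and moment matching follows Cai and Low (2011) and JMS. The cumulant form of Stein's identity is due to Barbour (1986). Bobkov et al. (2015) used nearly positive functions of Gauss–Airy type to study stability in Cramér's theorem. Zero-free regions of generating functions are used to bound cumulants by Michelen and Sahasrabudhe (2019) and Eremenko and Fryntov (2021).

We also recall contour integrals being proposed for (1), with fixed $\delta$, in an unrefereed online manuscript for which we cannot supply a reference. We claim no novelty for that device or for the root-$n$ rate at fixed $\delta$. What we need from it is the dependence on $\delta$.

**Notation.** We write $\kappa_j(U)$ for the $j$-th cumulant, $\|U\|_s$ for the $L^s$ norm, and $\|U\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{U^2/t^2}\le2\}$. The variable $Z$ is standard normal and independent of everything else, and $\varphi_\tau$ is the density of $\tau Z$. We set $1/0=\infty$.

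## 2 Structure-agnostic estimation and minimax error

We use the sub-Gaussian model of JMS with the usual overlap condition. Fix $B\ge2$ and $\psi\ge\psi_0$, where $\psi_0\ge40$ is a sufficiently large absolute constant. The black boxes are arbitrary measurable functions $\hat g,\hat q:[0,1]^d\to[-B+1,B-1]$.

**Definition 2.1 (Uncertainty set).** The set $\mathcal P_\epsilon$ consists of the laws satisfying (1), with $\eta$ independent of $X$, for which

- $|\theta_0|,|g_0|,|q_0|\le B$ and $\operatorname{Var}(\eta)\ge1/2$;
- $\|\eta\|_{\psi_2}\le\psi$ and $\mathbb E[e^{\xi^2/\psi^2}\mid X]\le2$;
- $\|g_0(X)-\hat g(X)\|_s\le\epsilon_1$ and $\|q_0(X)-\hat q(X)\|_s\le\epsilon_2$.

**Definition 2.2 (Cumulant separation).** For $\boldsymbol\delta=(\delta_2,\dots,\delta_r)\in[0,1]^{r-1}$, the set $\mathcal P_\epsilon(\boldsymbol\delta)$ consists of the laws in $\mathcal P_\epsilon$ with

$$
|\kappa_{j+1}(\eta)|\ge\delta_j\operatorname{Var}(\eta)^{(j+1)/2},\qquad 2\le j\le r.
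$$

With $\delta_1=1$, define

$$
A_j=\frac{\epsilon_1^j\bar\epsilon+n^{-1/2}}{\delta_j},\qquad A=\min_{1\le j\le r}A_j,\qquad R=\min_{2\le j\le r}\delta_j^{-1/(j-1)}.
$$

Thus $A_1$ is the DML rate and $A_j$ is the rate of ACE of order $j$. The setting of (2) has $\delta_r=\delta$ and $\delta_2=\dots=\delta_{r-1}=0$. Standardizing the cumulants changes only constants.

**Definition 2.3 (Minimax error).** For a set of laws $\mathcal P$, let $\mathfrak R(\hat\theta;\mathcal P)$ be the supremum over $\mathcal P$ of the $(1-\gamma)$-quantile of $|\hat\theta-\theta_0|$, based on $n$ independent observations. Let $\mathfrak M(\mathcal P)=\inf_{\hat\theta}\mathfrak R(\hat\theta;\mathcal P)$.

Throughout, $r\ge2$, $a>0$ and $\gamma\in(0,1/4]$ are fixed, and

$$
s\in[r+1,\infty],\qquad 0<\epsilon_1\le n^{-a},\qquad 0\le\epsilon_2\le1,\qquad n\ge n_0.
$$

Polynomial decay of $\epsilon_1$ is also the regime in which the Gaussian bounds of JMS match. The positive constants $c,C,n_0$ may depend on $r,a,\gamma,B,\psi$ and on parameters described as fixed in a statement. They do not depend on $n,\epsilon_1,\epsilon_2$ or $\boldsymbol\delta$.

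## 3 Structure-agnostic lower bounds

All lower bounds below hold with $X$ uniform and with the nuisance errors bounded in the supremum norm.

### 3.1 A barrier beyond the Gaussian

Stein's identity says that $\mathbb E[\eta\Psi(\eta)]=\kappa_2(\eta)\mathbb E\Psi'(\eta)$ for centered Gaussian $\eta$. We measure the failure of its analogue of order $r$.

**Definition 3.1 (Stein defect).** For centered $\eta$, let

$$
v_r(\eta)=\sup\Big\{\Big|\mathbb E[\eta\Psi(\eta)]-\sum_{j=1}^r\frac{\kappa_{j+1}(\eta)}{j!}\mathbb E\Psi^{(j)}(\eta)\Big|:\ \Psi\in C_c^\infty(\mathbb R),\ \|\Psi(\eta)\|_2\le1\Big\}.
$$

**Theorem 3.1 (Barrier for noise with small defect).** Fix $\tau\in(0,1]$. Let $\eta_*=\zeta+\tau Z$ be centered, with $\operatorname{Var}(\eta_*)\ge1/2$ and $\|\eta_*\|_{\psi_2}\le\psi/2$. Put

$$
\Delta(t)=\min\Big\{\min_{1\le j\le r}\frac{\epsilon_1^jt+n^{-1/2}}{|\kappa_{j+1}(\eta_*)|},\ \frac{n^{-1/2}}{v_r(\eta_*)}\Big\}.
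$$

1. Over the laws in $\mathcal P_\epsilon$ whose noise is distributed as $\eta_*$, the minimax error is at least $c\Delta(\epsilon_2)$.
2. Over those whose noise is distributed as $\eta_*+D'$, for some independent centered $D'$ with $|D'|\le\epsilon_1$, it is at least $c\Delta(\bar\epsilon)$.

The proof is in Appendix B. Changing $\theta_0$ perturbs the data through each cumulant of the noise. We hide the low orders in the nuisance functions and the remaining orders in the sampling error. For the term $\epsilon_1^{j+1}$, two small independent variables exchange the roles of nuisance error and noise. This leaves the law of the treatment residual exactly unchanged.

The theorem applies to noise made of many small shocks, even if its law is known.

**Corollary 3.1 (Aggregated shocks).** Fix $\tau\in(0,1]$ and a bounded law with mean zero and variance one. Let $\eta_*=N^{-1/2}\sum_{i\le N}\zeta_i+\tau Z$, where the $\zeta_i$ are independent with this law and $N\ge n^{1/r}$. If $\psi$ is large enough for this law, the minimax error over the members of $\mathcal P_\epsilon$ with noise $\eta_*$ is of order

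$$
\min_{1\le j\le r}\frac{\epsilon_1^j\epsilon_2+n^{-1/2}}{|\kappa_{j+1}(\eta_*)|}.
$$

### 3.2 The Gauss–Airy barrier

For a prescribed cumulant separation, the defect can be made exponentially small. This gives our main lower bound.

**Theorem 3.2 (The Gauss–Airy barrier).** There is $\delta_*=\delta_*(r)>0$ such that, for all $\boldsymbol\delta\in[0,\delta_*]^{r-1}$,

$$
\mathfrak M(\mathcal P_\epsilon(\boldsymbol\delta))\ge c\min\big\{A,\ e^{cR^2}n^{-1/2}\big\}.
$$

Corollary 3.1 and Theorem 3.2 are proved in Appendix C.

## 4 Structure-agnostic upper bounds

Write $D=g_0(X)-\hat g(X)$ and $F=q_0(X)-\hat q(X)-\theta_0D$. The observed residuals are

$$
W=T-\hat g(X)=\eta+D,\qquad V=Y-\hat q(X)=\theta_0W+F+\xi.
$$

Let $M(z)=\mathbb Ee^{zW}$ and $N(z)=\mathbb E[Ve^{zW}]$. Independence of $\eta$ and $X$ gives

$$
\frac{N(z)}{M(z)}=\theta_0\frac{M'(z)}{M(z)}+\frac{\mathbb E[Fe^{zD}]}{\mathbb Ee^{zD}}. \tag{3}
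$$

A hat on a population quantity denotes its empirical version. Every estimator is clipped to $[-B,B]$ and set to zero when undefined. The proofs are in Appendices D and E.

### 4.1 Cumulants and zeros

Define $k_j(U;W)$, the joint cumulant of $U$ and $j$ copies of $W$, by

$$
\frac{\mathbb E[Ue^{zW}]}{\mathbb Ee^{zW}}=\sum_{j\ge0}k_j(U;W)\frac{z^j}{j!}.
$$

The ratio $\hat\theta_j=\hat k_j(V;W)/\hat k_j(W;W)$ is ACE of order $j$ without sample splitting. For $j=1$ it is DML with centered residuals. The next bound is essentially that of JMS, and we include a short proof under our assumptions.

**Proposition 4.1 (ACE error).** For $1\le j\le r$, we have $\mathfrak R(\hat\theta_j;\mathcal P_\epsilon(\boldsymbol\delta))\le CA_j$. If the noise law is known, $\hat k_j(V;W)/\kappa_{j+1}(\eta)$ has error at most $C(\epsilon_1^j\epsilon_2+n^{-1/2})/|\kappa_{j+1}(\eta)|$.

ACE reads $\theta_0$ from the Taylor coefficients of (3). One can also read it from the residues. Let $\rho=C_1R$ for a large constant $C_1$. Among the circles centered at zero with radius in $[\rho,2\rho]$, let $\mathcal C$ be the smallest that maximizes $\min_{\mathcal C}|\hat M|$. Set

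$$
\hat\theta_{\rm con}=\operatorname{Re}\frac{\oint_{\mathcal C}\hat N/\hat M\,dz}{\oint_{\mathcal C}\hat M'/\hat M\,dz}.
$$

**Proposition 4.2 (Contour estimator).** If $R<\infty$ and $\epsilon_1\le e^{-CR}$, then $\mathfrak R(\hat\theta_{\rm con};\mathcal P_\epsilon(\boldsymbol\delta))\le e^{CR^2}n^{-1/2}$.

### 4.2 A tail instrument for skewed noise

To find the right constant in the exponent, we look for the place where the Gauss–Airy equation must fail. Let $p(x)=\mathbb E\varphi_\tau(x-W)$ and

$$
\Lambda_x(U)=\mathbb E[U\varphi_\tau(x-W)]-\sum_{j=0}^2\frac{(-1)^j}{j!}k_j(U;W)\,p^{(j)}(x).
$$

This is the moment of a kernel instrument at $x$, made orthogonal to second order. Appendix E specifies a grid $\mathcal G$ and a level $\pi_n$. Among the points of $\mathcal G$ with $\hat p(x)\ge\pi_n/4$, let $\hat x$ maximize $|\hat\Lambda_x(W)|/\hat p(x)$. Set

$$
\hat\theta_{\rm tail}=\hat\Lambda_{\hat x}(V)/\hat\Lambda_{\hat x}(W).
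$$

**Theorem 4.1 (Tail instrument).** Let $r=2$ and $s\ge4$. Fix $\tau\in(0,1]$ and $\lambda_0>0$. If $\delta^2\log n\ge\lambda_0$, then

$$
\mathfrak R(\hat\theta_{\rm tail};\mathcal P_\epsilon(\delta))\le e^{C\sqrt{\log n}}\Big[\epsilon_1^3\bar\epsilon+n^{-1/2}\exp\Big(\frac{(1+3\tau^2)^3}{12\delta^2}\Big)\Big].
$$

## 5 When is ACE optimal?

**Theorem 5.1 (Minimax error under cumulant separation).** For all $\boldsymbol\delta\in[0,\delta_*]^{r-1}$,

$$
c\min\{A,\ e^{cR^2}n^{-1/2}\}\le\mathfrak M(\mathcal P_\epsilon(\boldsymbol\delta))\le C\min\{A,\ e^{CR^2}n^{-1/2}\}.
$$

In particular, if $R^2\ge C\log n$, the minimax error is of order $A$ and is attained by ACE of a single order $j\le r$.

*Proof.* Theorem 3.2 gives the lower bound, and Proposition 4.1 gives the upper bound $CA$. Note that $A\le A_1\le3$. If $e^{CR^2}n^{-1/2}\le A$, then $R=O(\sqrt{\log n})$. Hence $\epsilon_1\le n^{-a}\le e^{-CR}$ for large $n$, and Proposition 4.2 applies. The last assertion also follows from $A\le3$. ∎

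The two constants in the exponents of Theorem 5.1 differ. For skewness we can identify the transition exactly.

**Theorem 5.2 (The sharp skewness threshold).** Let $r=2$, $s\ge4$, $\epsilon_1=n^{-a}$ and $\epsilon_2=n^{-a'}$, where $a'\ge0$ is fixed and $\alpha=2a+\min(a,a')<1/2$. Suppose that $\delta_n^2\log n\to\lambda\in(0,\infty)$, and put

$$
\lambda_*=\frac1{6(1-2\alpha)},\qquad \beta=\frac12-\frac1{12\lambda}.
$$

1. If $\lambda<\lambda_*$, then $\mathfrak M(\mathcal P_\epsilon(\delta_n))\asymp n^{-\alpha}/\delta_n$. Second-order ACE is optimal up to a constant factor.
2. If $\lambda>\lambda_*$, then $\beta>\alpha$ and
$$
n^{-\beta-o(1)}\le\mathfrak M(\mathcal P_\epsilon(\delta_n))\le n^{-\min(\beta,\ \alpha+a)+o(1)}.
$$
The ACE rate is therefore improved by a power of $n$, and $\beta$ is the exact minimax exponent whenever $\beta\le\alpha+a$.

The proof is in Appendix F.

**Remark 5.1 (An example).** Let $\epsilon_1=\epsilon_2=n^{-1/8}$. DML has exponent $1/4$ and second-order ACE has exponent $3/8$. For every $\lambda>0$, the minimax exponent is $\max\{3/8,\ 1/2-1/(12\lambda)\}$. ACE stops being optimal at $\delta^2\log n\approx2/3$.

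## 6 Conclusion and future directions

Marcinkiewicz's theorem rules out non-Gaussian laws with finitely many nonzero cumulants, but exploiting this fact takes a sample of size $\exp\Theta(\delta^{-2/(r-1)})$. Below that size, ACE of the best order cannot be improved. We have not determined the exact threshold for $r\ge3$, or the exponent in Theorem 5.2 when $\beta>\alpha+a$. Our lower bounds also use outcome noise whose conditional law depends on the treatment, as (1) permits. They do not address models in which $\xi$ is independent of $(X,T)$.

# Appendix

## A Preliminaries

Comparing coefficients in the definition of $k_j$ gives, for every polynomial $J$,

$$
\mathbb E[UJ(W)]=\sum_{j\ge0}\frac{k_j(U;W)}{j!}\,\mathbb EJ^{(j)}(W),\qquad k_j(W;W)=\kappa_{j+1}(W). \tag{4}
$$

**Lemma A.1 (Gaussian smoothing).** Let $\zeta,S,Z$ be independent with $|S|\le H$. For $\Psi\in C_c^\infty$, put $J(x)=\mathbb E\Psi(\zeta+\tau Z+x)$. Then, for $|x|\le H$,

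$$
|J^{(j)}(x)|\le C(j,H,\tau)\,\|\Psi(\zeta+\tau Z+S)\|_2.
$$

*Proof.* We have $J(x)=\mathbb E\int\Psi(\zeta+S+u)\varphi_\tau(u+S-x)\,du$. Differentiate in $x$ and apply Cauchy–Schwarz. The integral $\int\varphi_\tau^{(j)}(u+y)^2/\varphi_\tau(u)\,du$ is bounded for $|y|\le2H$. ∎

## B Proof of Theorem 3.1: Barrier for noise with small defect

The second class contains the first, and $\Delta(\bar\epsilon)\le2\max\{\Delta(\epsilon_1),\Delta(\epsilon_2)\}$. It therefore suffices to prove the bound $c\Delta(t)$, with $t=\epsilon_2$ in case 1 and $t=\epsilon_1$ in case 2.

Write $h=\epsilon_1\le1/2$ and $\kappa_j=\kappa_j(\eta_*)$. Put $\Delta=c_0\Delta(t)$, where $c_0$ is a small constant. No constant $C$ below depends on $c_0$. Let $\mathcal I=\{1\le j\le r:h^jt\ge n^{-1/2}\}$. Then $\Delta\le4c_0\le1/2$, and

$$
\Delta|\kappa_{j+1}|\le\begin{cases}2c_0h^jt,&j\in\mathcal I,\\ 2c_0n^{-1/2},&j\in\{1,\dots,r\}\setminus\mathcal I,\end{cases}\qquad \Delta v_r(\eta_*)\le c_0n^{-1/2}. \tag{5}
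$$

Fix an integer $k\ge r$ with $a(k+1-r)\ge1$.

**Step 1: two explanations of the same residual.** For $i=0,1$ we construct a number $\vartheta_i$, independent variables $D_i,\eta_i$ with $|D_i|\le h$, and a function $Q_i$ with $|Q_i|\le\epsilon_2$. With $m_i=\vartheta_i\eta_i+Q_i(D_i)$, they will satisfy

$$
\vartheta_1-\vartheta_0=\Delta,\qquad D_0+\eta_0=D_1+\eta_1=\eta_*+S=:W,\qquad m_1-m_0=\Delta\eta_*-U.
$$

Here $(S,U)$ is independent of $\eta_*$, $|S|\le2h$, $|U|\le C$, and

$$
\mathbb E[UJ(S)]=\Delta\sum_{j\in\mathcal I}\frac{\kappa_{j+1}}{j!}\mathbb EJ^{(j)}(S)\quad\text{for all polynomials }J\text{ of degree at most }k. \tag{6}
$$

*Case 1.* Take $\vartheta_0=0$ and $\eta_0=\eta_1=\eta_*$. Let $D_0=D_1=S$ be uniform on $[-h,h]$. Let $u_j$ be the polynomial of degree at most $k$ such that $\int_{-1}^1u_jJ=\int_{-1}^1J^{(j)}$ for all $J$ of degree at most $k$. Set

$$
U=\Delta\sum_{j\in\mathcal I}\frac{\kappa_{j+1}}{j!\,h^j}u_j(S/h),\qquad Q_0=0,\qquad Q_1(S)=-U.
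$$

Then (6) holds. By (5), $|U|\le Cc_0\epsilon_2\le\epsilon_2$.

*Case 2.* Take $\vartheta_0=1$ and $Q_0=Q_1=0$, and let $D_0$ be uniform on $[-h,h]$. Choose an independent $D_1$ on $[-h,h]$ with

$$
\kappa_{j+1}(D_1)=(1+\Delta)\kappa_{j+1}(D_0)+\Delta\kappa_{j+1}\mathbf 1\{j\in\mathcal I\},\qquad 0\le j\le k.
$$

Such a law exists. By (5), the prescribed cumulants of $D_1/h$ are within $Cc_0$ of those of the uniform law on $[-1,1]$. The same is then true of its first $k+1$ moments. Solving a fixed nonsingular linear system gives a polynomial $u$ of degree at most $k+1$ such that $(1+u)/2$ has these moments and integral one on $[-1,1]$. Since $|u|\le Cc_0<1$ there, this function is a density. Both $D_0$ and $D_1$ are centered.

Now set

$$
\eta_0=\eta_*+D_1,\qquad \eta_1=\eta_*+D_0,\qquad S=D_0+D_1,\qquad U=D_1-(1+\Delta)D_0.
$$

Applying (4) to each $D_i$, conditionally on the other, gives (6).

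**Step 2: the conditional means are close.** Let $\Psi\in C_c^\infty$ satisfy $\|\Psi(W)\|_2\le1$, and put $J(x)=\mathbb E\Psi(\eta_*+x)$. By Lemma A.1, the derivatives of $J$ up to order $k+1$ are bounded by $C$ on $[-2h,2h]$. Conditioning on $S$ and using Definition 3.1 and Jensen's inequality,

$$
\Big|\mathbb E[\eta_*\Psi(W)]-\sum_{j=1}^r\frac{\kappa_{j+1}}{j!}\mathbb EJ^{(j)}(S)\Big|\le v_r(\eta_*).
$$

Also $\mathbb E[U\Psi(W)]=\mathbb E[UJ(S)]$. Replacing $J$ by its Taylor polynomial of degree $k$ shows that (6) holds for $J$ with error at most $Ch^{k+1-r}\le C/n$.

The terms with $j\in\mathcal I$ thus cancel in $\mathbb E[(m_1-m_0)\Psi(W)]$, and (5) bounds the rest. Since $C_c^\infty$ is dense in $L^2$ of the law of $W$,

$$
\big\|\mathbb E[m_1-m_0\mid W]\big\|_2\le C(c_0n^{-1/2}+n^{-1}). \tag{7}
$$

**Step 3: outcomes.** Under hypothesis $i$, let $V=\vartheta_0W+(4+|W|)\Gamma$, where $\Gamma\in\{-1,1\}$ has conditional mean

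$$
\mathbb E[\Gamma\mid D_i,\eta_i]=\frac{m_i-\vartheta_0W}{4+|W|}.
$$

The numerator equals $(\vartheta_i-\vartheta_0)W-\vartheta_iD_i+Q_i(D_i)$, so this mean lies in $[-1/2,1/2]$. We have $\mathbb E[V\mid D_i,\eta_i]=m_i$.

The error $\xi=V-m_i$ satisfies $|\xi|\le7+\frac32|\eta_i|$. Its $\psi_2$ norm given $D_i$ is therefore at most $10+\frac34\psi\le\psi$. Also $\|\eta_i\|_{\psi_2}\le\psi$ and $\operatorname{Var}(\eta_i)\ge1/2$.

The law of $W$ is the same under both hypotheses. Two signs with means $x_1,x_0$ have $\chi^2$ divergence $(x_1-x_0)^2/(1-x_0^2)$. Hence the $\chi^2$ divergence between the two laws of $(W,V)$ is at most the square of (7). By Pinsker's inequality, their $n$-fold products are within total variation $C(c_0+n^{-1/2})\le1/4$.

**Step 4: covariates.** Let $X$ be uniform, and split $[0,1]^d$ into $8n^2$ cells of equal measure. Under hypothesis $i$, give the cells independent labels distributed as $D_i$. On a cell with label $x$, set $g_0=\hat g+x$ and $q_0=\hat q+Q_i(x)$. Draw $(W,V)$ conditionally on $D_i=x$, and put $T=\hat g(X)+W$ and $Y=\hat q(X)+V$.

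Every labelling gives a law in the required class with treatment effect $\vartheta_i$. With probability at least $15/16$, the $n$ covariates lie in distinct cells. Given such covariates and averaging over the labels, the pairs $(W,V)$ are independent with the law of Step 3. The two mixtures are thus within total variation $1/4+1/16<1/2$.

Consequently, every estimator errs by at least $\Delta/2$ with probability greater than $1/4$ under one of the mixtures, and hence under some law in the class. ∎

## C Noise laws with small defect

### C.1 Proof of Corollary 3.1

Let $\Psi\in C_c^\infty$ satisfy $\|\Psi(\eta_*)\|_2\le1$. Put $S=\zeta_1/\sqrt N$ and $J(x)=\mathbb E\Psi(\eta_*-S+x)$. By (4), the expression

$$
\mathbb E[SJ(S)]-\sum_{j=1}^r\frac{\kappa_{j+1}(S)}{j!}\mathbb EJ^{(j)}(S)
$$

vanishes on polynomials of degree at most $r$. By Taylor's theorem and Lemma A.1, it is $O(N^{-(r+2)/2})$ for our $J$. Sum over the $N$ shocks and add Stein's identity for $\tau Z$. This gives $v_r(\eta_*)\le CN^{-r/2}\le Cn^{-1/2}$. Part 1 of Theorem 3.1 and Proposition 4.1 now give matching bounds. ∎

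### C.2 Truncated Gauss–Airy functions

For a real polynomial $K(z)=\sum_{j=2}^{r+1}b_jz^j/j!$ and a smooth, compactly supported density $p$, put

$$
\mathcal L_Kp(w)=wp(w)-K'(-\partial)p(w),\qquad \mathcal E_K(p)^2=\int_{p>0}\frac{(\mathcal L_Kp)^2}{p}.
$$

Note that $\mathcal L_Kp=0$ almost everywhere on $\{p=0\}$.

**Lemma C.1 (From the equation to the defect).** Let $\zeta$ have density $p$, with $\|\zeta\|_{\psi_2}\le H$. Suppose $|b_j|\le1$ for all $j$ and $\mathcal E_K(p)\le v$. Then $\eta_*=\zeta-\mathbb E\zeta+\tau Z$ satisfies

$$
|\kappa_j(\eta_*)-b_j-\tau^2\mathbf 1\{j=2\}|\le Cv\quad(2\le j\le r+1),\qquad v_r(\eta_*)\le Cv,
$$

where $C=C(r,H,\tau)$.

*Proof.* Integration by parts and Cauchy–Schwarz give, for smooth $J$,

$$
\Big|\mathbb E[\zeta J(\zeta)]-\sum_{j=1}^r\frac{b_{j+1}}{j!}\mathbb EJ^{(j)}(\zeta)\Big|\le v\|J(\zeta)\|_2. \tag{8}
$$

Compare (8) with (4) for $J=1,w,\dots,w^r$ in turn. This triangular system yields $|\mathbb E\zeta|\le v$ and $|\kappa_j(\zeta)-b_j|\le Cv$.

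Next apply (8) to $J(w)=\mathbb E\Psi(w-\mathbb E\zeta+\tau Z)$, for which $\|J(\zeta)\|_2\le\|\Psi(\eta_*)\|_2$. Add the identity $\mathbb E[\tau Z\Psi(\eta_*)]=\tau^2\mathbb E\Psi'(\eta_*)$. By Lemma A.1, $|\mathbb E\Psi^{(j)}(\eta_*)|\le C\|\Psi(\eta_*)\|_2$. Centering $\zeta$ and replacing $b_j$ by $\kappa_j(\zeta)$ therefore cost at most $Cv\|\Psi(\eta_*)\|_2$. ∎

**Lemma C.2 (Approximate solutions of every order).** Let $L\ge L_0(r)$, and suppose $|K''(z)-1|\le1/10$ for complex $|z|\le2L$. There is a smooth, compactly supported density $p$ with $p(w)\le2e^{-w^2/3}$ and $\mathcal E_K(p)\le e^{-L^2/400}$.

*Proof.* Define the real function

$$
f(w)=\frac1{2\pi i}\int_{-iL}^{iL}e^{K(z)-zw}\,dz.
$$

For $|w|\le L/4$, the equation $K'(x)=w$ has a unique real solution with $|x|\le0.28L$. Put $I(w)=xw-K(x)$. Since $I(0)=I'(0)=0$ and $I''(w)=1/K''(x)$,

$$
w^2/2.2\le I(w)\le w^2/1.8\le L^2/28.
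$$

Move the contour to the segment from $x-iL$ to $x+iL$. We have $|K(z)-z^2/2|\le|z|^2/20$. On the two horizontal connecting segments, it follows that

$$
\operatorname{Re}(K(z)-zw)\le(0.04-0.5+0.054+0.07)L^2\le-L^2/3.
$$

On the vertical segment,

$$
K(x+iy)-(x+iy)w=-I(w)-y^2/2+E(y),\qquad |E(y)|\le y^2/20.
$$

Moreover $\int e^{-y^2/2}(e^{y^2/20}-1)\,dy<0.06\sqrt{2\pi}$. Hence, for large $L$ and $|w|\le L/4$,

$$
\tfrac13e^{-I(w)}\le f(w)\le\tfrac12e^{-I(w)}.
$$

Inserting a factor $(-z)^j$ in the same contour gives $|f^{(j)}|\le CL^jf$ for $j\le r$. The integrand of $\mathcal L_Kf$ is an exact derivative in $z$, so $|\mathcal L_Kf|\le e^{-L^2/3}$.

Let $\chi_0:\mathbb R\to[0,1]$ be smooth, supported in $[-1/4,1/4]$ and equal to one on $[-1/8,1/8]$. Put $\chi(w)=\chi_0(w/L)^{2r}$, so that $|\chi^{(j)}|\le C\sqrt\chi$ for $j\le r$. Let $p=\chi f/\int\chi f$. The denominator is at least $1/3$, which gives the bound on $p$. By Leibniz's rule,

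$$
|\mathcal L_Kp|\le C\chi e^{-L^2/3}+CL^r\sqrt\chi\,f\,\mathbf 1\{|w|\ge L/8\}.
$$

Therefore $\mathcal E_K(p)^2\le CLe^{-2L^2/3+L^2/28}+CL^{2r+1}e^{-L^2/141}\le e^{-L^2/200}$ for large $L$. ∎

**Lemma C.3 (The sharp cubic construction).** Let $K(z)=z^2/2+\omega z^3/6$ with $\omega>0$ sufficiently small. There is a smooth, compactly supported density $p$ with

$$
p(w)\le Ce^{-w^2/8},\qquad \mathcal E_K(p)\le\exp\Big(-\frac1{12\omega^2}+\frac C\omega\Big),
$$

where $C$ is absolute.

*Proof.* The Airy function satisfies $\operatorname{Ai}''(t)=t\operatorname{Ai}(t)$. On $t\ge0$ it is positive, and (DLMF, §9.7 and §9.9)

$$
\operatorname{Ai}(t)\asymp(1+t)^{-1/4}e^{-2t^{3/2}/3},\qquad |\operatorname{Ai}'(t)|\le C(1+t)^{1/2}\operatorname{Ai}(t).
$$

Put $b=(2/\omega)^{1/3}$ and $t=b(w+1/(2\omega))=b^4(1+2\omega w)/4$. Define

$$
f(w)=b\exp\Big(\frac w\omega+\frac1{3\omega^2}\Big)\operatorname{Ai}(t).
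$$

Differentiating shows that $\mathcal L_Kf=wf+f'-\omega f''/2=0$. On $\mathcal J=[-1/(2\omega),1/\omega]$ we have $|f'|\le Cf/\omega$ and

$$
f(w)\asymp b(1+t)^{-1/4}e^{-I(w)},\qquad I(w)=\frac{(1+2\omega w)^{3/2}-1-3\omega w}{3\omega^2}.
$$

On $\mathcal J$, $I''=(1+2\omega w)^{-1/2}\ge1/2$, so $I\ge w^2/4$. The prefactor is of order one for $w\ge-1/(4\omega)$ and is at most $b$ elsewhere. Thus $f\le Ce^{-w^2/8}$ on $\mathcal J$, and $f\ge c$ on $[-1,1]$.

At both endpoints of $\mathcal J$ we have $I\ge1/(6\omega^2)$, and $|I'|\le1/\omega$ throughout. Let $\chi_0:\mathbb R\to[0,1]$ be smooth and supported in $\mathcal J$, equal to one on $\mathcal J$ except within distance one of the endpoints, and with its first two derivatives bounded by an absolute constant. Put $\chi=\chi_0^4$ and $p=\chi f/\int\chi f$. Then

$$
\mathcal L_K(\chi f)=\chi'f-\tfrac\omega2(\chi''f+2\chi'f').
$$

This is bounded by $C\sqrt\chi f$ and is supported on the two end intervals of length one. There $f\le Cb\exp(-1/(6\omega^2)+1/\omega)$, which gives the bound on $\mathcal E_K(p)$. ∎

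The densities in Lemmas C.2 and C.3 have absolutely bounded $\psi_2$ norms. We choose $\psi_0$ so that the resulting variables $\eta_*$ satisfy $\|\eta_*\|_{\psi_2}\le\psi_0/2$ for all $\tau\le1$.

### C.3 Proof of Theorem 3.2: The Gauss–Airy barrier

For a small $c_1=c_1(r)$, put

$$
L=c_1\min(R,\log n),\qquad \delta_j'=\max\{\delta_j,\ \epsilon_1^{j-1},\ e^{-L^2/800}\},\qquad K(z)=\frac{z^2}2+2^{r+2}\sum_{j=2}^r\frac{\delta_j'z^{j+1}}{(j+1)!}.
$$

We can make $L$ as large as needed by taking $\delta_*$ small and $n_0$ large. We have $\delta_j(2L)^{j-1}\le(2c_1)^{j-1}$, and both $\epsilon_1L$ and $(2L)^re^{-L^2/800}$ are small. So $K$ satisfies the hypothesis of Lemma C.2.

Lemma C.1 with $\tau=1/2$ now gives $\eta_*$ with

$$
v_r(\eta_*)\le Ce^{-L^2/400},\qquad \kappa_2(\eta_*)=\tfrac54+O(e^{-L^2/400}),\qquad \kappa_{j+1}(\eta_*)=2^{r+2}\delta_j'+O(e^{-L^2/400}).
$$

Adding an independent $D'$ with $|D'|\le\epsilon_1$ changes $\kappa_{j+1}$ by $O(\epsilon_1^{j+1})$. Both errors are small compared with $\delta_j'$. Every noise law in part 2 of Theorem 3.1 thus has variance at most $2$ and $\kappa_{j+1}\ge2^{r+1}\delta_j'$, and so satisfies Definition 2.2. Hence

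$$
\mathfrak M(\mathcal P_\epsilon(\boldsymbol\delta))\ge c\min\Big\{A_1,\ \min_{2\le j\le r}\frac{\epsilon_1^j\bar\epsilon+n^{-1/2}}{\delta_j'},\ e^{L^2/400}n^{-1/2}\Big\}.
$$

By the definition of $\delta'_j$, the $j$-th ratio is at least $\min\{A_j,A_1,e^{L^2/800}n^{-1/2}\}$. This proves the theorem if $R\le\log n$. If $R>\log n$, then $e^{L^2/800}n^{-1/2}\ge3\ge A$ for large $n$, and the bound is $cA$. ∎

## D Proofs of Propositions 4.1 and 4.2

Throughout this appendix and the next, $V$ and $W$ have bounded $\psi_2$ norms, $|D|\le2B$, $\|D\|_s\le\epsilon_1$ and $\|F\|_s\le B\bar\epsilon$.

**Proof of Proposition 4.1.** By (3) and Hölder's inequality,

$$
|k_j(V;W)-\theta_0k_j(W;W)|=|k_j(F;D)|\le C\|F\|_{j+1}\|D\|_{j+1}^j\le C\bar\epsilon\epsilon_1^j.
$$

Also $k_j(W;W)=\kappa_{j+1}(\eta)+O(\epsilon_1^{j+1})$. Joint cumulants are polynomials in finitely many moments. By Chebyshev's inequality, both empirical cumulants are therefore within $Cn^{-1/2}$ of their targets with probability at least $1-\gamma$.

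If $A_j$ is below a small constant, then $|\hat k_j(W;W)|\ge c\delta_j$ on this event, and the claim follows. Otherwise it follows from clipping. For a known noise law, use the identity $k_j(V;W)=\theta_0\kappa_{j+1}(\eta)+k_j(q_0(X)-\hat q(X);D)$. ∎

**Proof of Proposition 4.2.** We have $|\mathbb Ee^{z\eta}|\le e^{C|z|^2}$. Suppose this function has no zero in $|z|<\rho$. Its logarithm is then holomorphic there, vanishes at zero, and has real part at most $C\rho^2$. Carathéodory's coefficient inequality gives $|\kappa_{j+1}(\eta)|\le C\rho^{1-j}$ for $j\le r$. This contradicts Definition 2.2 when $\rho=C_1R$ with $C_1$ large. So $M$ has a zero in $|z|<\rho$.

For $|z|\le3\rho$, the assumption on $\epsilon_1$ gives $|\mathbb Ee^{zD}-1|\le|z|\epsilon_1e^{2B|z|}\le1/2$. The last term of (3) is therefore holomorphic in that disc. On any centered circle with radius in $[\rho,2\rho]$ that avoids the zeros of $M$,

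$$
\frac1{2\pi i}\oint\frac{M'}M\,dz=\nu\ge1,\qquad \frac1{2\pi i}\oint\frac NM\,dz=\theta_0\nu, \tag{9}
$$

where $\nu$ counts the enclosed zeros.

We use the following minimum modulus theorem (Levin, 1980, Chapter I, Theorem 11). If $f$ is holomorphic on $|z|\le2et$ and $f(0)=1$, then

$$
\log|f(z)|\ge-C\log\max_{|u|=2et}|f(u)|
$$

for $|z|\le t$ outside discs whose radii sum to at most $t/8$, with $C$ absolute. Taking $f=M$ and $t=2\rho$ yields a centered circle with radius in $[\rho,2\rho]$ on which $|M|\ge m:=e^{-CR^2}$.

For $U\in\{1,W,V\}$, expanding the exponential gives

$$
\mathbb E\sup_{|z|\le2\rho}\big|(\hat{\mathbb E}-\mathbb E)[Ue^{zW}]\big|\le n^{-1/2}\sum_{k\ge0}\frac{(2\rho)^k\|UW^k\|_2}{k!}\le2n^{-1/2}\|Ue^{4\rho|W|}\|_2.
$$

So with probability at least $1-\gamma$, the errors of $\hat M,\hat M',\hat N$ on $|z|\le2\rho$ are at most $e^{CR^2}n^{-1/2}$.

Because of clipping, we may assume $n\ge e^{C'R^2}$ for any fixed $C'$. These errors are then at most $m/4$, so $|M|,|\hat M|\ge m/2$ on $\mathcal C$. Since $|M'|,|N|\le e^{CR^2}$ there, both empirical integrals are within $e^{CR^2}n^{-1/2}\le1/2$ of those in (9). Taking the ratio proves the claim. ∎

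## E Proof of Theorem 4.1: Tail instrument

Write $\mu=\mathbb EW$, $\sigma^2=\operatorname{Var}(W)+\tau^2$ and $\kappa=\kappa_3(W)$. Since $\mathbb E[(W-x)\varphi_\tau(x-W)]=\tau^2p'(x)$,

$$
\Lambda_x(W)=(x-\mu)p(x)+\sigma^2p'(x)-\tfrac\kappa2p''(x). \tag{10}
$$

This is the residual of $p$ in the Gauss–Airy equation. The next lemma is the converse to Lemma C.3, with the same constant.

**Lemma E.1 (Where the Gauss–Airy equation fails).** Suppose $\operatorname{Var}(W)\le H$ and $0<|\kappa|\le H$. There is a point $x_0$ with

$$
|x_0-\mu|\le\frac C{|\kappa|},\qquad p(x_0)\ge\exp\Big(-\frac{\sigma^6}{6\kappa^2}-\frac C{|\kappa|}\Big),\qquad |\Lambda_{x_0}(W)|\ge p(x_0),
$$

where $C=C(H,\tau)$.

*Proof.* By translation and reflection, assume $\mu=0$ and $\kappa=-k<0$. Put $u=-p'/p$. Then

$$
u'(x)=\tau^{-2}-\tau^{-4}\operatorname{Var}(W\mid W+\tau Z=x)\le\tau^{-2}.
$$

Let $\phi(y)=\sigma^2y-ky^2/2$, whose maximum value is $x_*=\sigma^4/(2k)$. By (10),

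$$
E(x):=\frac{\Lambda_x(W)}{p(x)}=x-\phi(u(x))-\frac k2u'(x)\ge x-x_*-\frac k{2\tau^2}.
$$

Let $x_1$ be a global maximizer of $p$, so $u(x_1)=0$. Chebyshev's inequality gives $p(x_1)\ge c$. It also gives $|x_1|\le C$, because $p(x)\le C\,\mathbb P(|W|\ge|x|/2)+\varphi_\tau(x/2)$.

Put $b=|x_1|+2+H/(2\tau^2)$, so that $E(x_*+b)\ge2$. Let $x_0$ be the first point $x\ge x_1$ at which $|E(x)|\ge1$. Then $x_0\le x_*+b$, and on $[x_1,x_0)$,

$$
\tfrac k2u'<x+1-\phi(u). \tag{11}
$$

On $[-b,x_*-b]$, let $\bar u$ be the increasing solution of $\phi(\bar u(x))=x+b$. It runs from $0$ to $\sigma^2/k$. Consider the interval $[x_1,\min(x_0,x_*-b))$, if it is nonempty. At its left end $u<\bar u$. At a first point with $u=\bar u$ we would have $u'\ge\bar u'>0$, whereas (11) gives $u'<0$. So $u\le\bar u$ on this interval.

The rest of $[x_1,x_0]$ has length at most $2b$. On it $u\le\sigma^2/k+2b/\tau^2$, since $u'\le\tau^{-2}$. Therefore

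$$
\log\frac{p(x_1)}{p(x_0)}=\int_{x_1}^{x_0}u\le\int_0^{\sigma^2/k}y\,\phi'(y)\,dy+\frac Ck=\frac{\sigma^6}{6k^2}+\frac Ck.\qquad∎
$$

We now prove the theorem. Put $\ell=\sqrt{\log n}$ and $\bar p=p+1/n$.

**An envelope.** Let

$$
\Phi(u)=\max_{j\le3}\sup_{|y|\le4B}|\varphi_\tau^{(j)}(u+y)|\le Ce^{C|u|}\varphi_\tau(u).
$$

Splitting at $|u|=C\ell$ gives $\Phi\le e^{C\ell}\varphi_\tau+1/n$. The function $\Phi$ is bounded. Splitting also at $|U|=C\ell$, for $U\in\{V,W\}$, we obtain

$$
\mathbb E\Phi(x-W)+\mathbb E\Phi(x-W)^2+\mathbb E[U^2\varphi_\tau(x-W)^2]\le e^{C\ell}\bar p(x). \tag{12}
$$

**Bias.** The functional $\Lambda_x$ is linear and $\Lambda_x(\xi)=0$. Let $J(y)=\mathbb E\varphi_\tau(x-\eta-y)$. By independence,

$$
\Lambda_x(V)-\theta_0\Lambda_x(W)=\Lambda_x(F)=\mathbb E[FJ(D)]-\sum_{j=0}^2\frac{k_j(F;D)}{j!}\mathbb EJ^{(j)}(D).
$$

By (4), the right side vanishes for quadratic $J$. On $[-2B,2B]$ we have $|J'''|\le\mathbb E\Phi(x-W)$. Subtract the quadratic Taylor polynomial of $J$ at zero and apply Hölder's inequality with $s\ge4$. This gives

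$$
|\Lambda_x(V)-\theta_0\Lambda_x(W)|\le e^{C\ell}\epsilon_1^3\bar\epsilon\,\bar p(x). \tag{13}
$$

**A good grid point.** We have $\sigma^2\le\operatorname{Var}(\eta)(1+2\tau^2+2\epsilon_1^2)$ and $|\kappa|\ge\delta\operatorname{Var}(\eta)^{3/2}-C\epsilon_1^3$. For large $n$, it follows that $\sigma^6/\kappa^2\le(1+3\tau^2)^3/\delta^2$ and $1/|\kappa|\le C\ell$. For a sufficiently large constant $C_2$, set

$$
\pi_n=\exp\Big(-\frac{(1+3\tau^2)^3}{6\delta^2}-C_2\ell\Big).
$$

The point $x_0$ of Lemma E.1 then satisfies $|x_0|\le C_2\ell$ and $p(x_0)\ge\pi_n$. We may assume $\pi_n\ge1/n$, since otherwise clipping proves the theorem.

By (10) and (12), the derivatives of $p(x)$ and $\Lambda_x(W)$ are at most $e^{C\ell}p(x_0)$ in absolute value for $|x-x_0|\le1$. Let $\mathcal G$ be a grid of mesh $e^{-C_3\ell}$ in $[-C_2\ell,C_2\ell]$, with $C_3$ large. It contains a point $x_2$ with

$$
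p(x_2)\ge\pi_n/2,\qquad |\Lambda_{x_2}(W)|\ge p(x_2)/4.
$$

**Sampling error.** The grid has at most $e^{C\ell}$ points, and the empirical cumulants have errors $O(n^{-1/2})$ with probability at least $1-\gamma/2$. Apply (12), Chebyshev's inequality and a union bound. With probability at least $1-\gamma$, the errors of $\hat p(x)$, $\hat\Lambda_x(V)$ and $\hat\Lambda_x(W)$ at every $x\in\mathcal G$ are at most

$$
e^{C\ell}\sqrt{\bar p(x)/n}=t\sqrt{\pi_n\bar p(x)},\qquad t:=e^{C\ell}(n\pi_n)^{-1/2}.
$$

By clipping again, we may assume $t\le10^{-3}$. Then $\hat p(x)\ge\pi_n/4$ implies $p(x)\ge\pi_n/6$. Wherever $p(x)\ge\pi_n/6$, the three errors are at most $3tp(x)$.

In particular $x_2$ is eligible, and $|\hat\Lambda_{x_2}(W)|/\hat p(x_2)\ge1/5$. Hence $|\hat\Lambda_{\hat x}(W)|\ge p(\hat x)/6$. Together with (13), this gives

$$
|\hat\theta_{\rm tail}-\theta_0|\le e^{C\ell}\epsilon_1^3\bar\epsilon+Ct,
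$$

which is the claimed bound. ∎

## F Proof of Theorem 5.2: The sharp skewness threshold

Note that $\epsilon_1^2\bar\epsilon\asymp n^{-\alpha}$, and that $\beta-\alpha$ has the sign of $\lambda-\lambda_*$. The upper bound in part 1 is Proposition 4.1. The upper bound in part 2 follows from Theorem 4.1, since $\tau$ may be arbitrarily small.

For the lower bounds, fix $\tau\in(0,1]$ and put

$$
\omega=(1+2\tau^2)^{3/2}\delta_n,\qquad \beta_\tau=\frac12-\frac1{12\lambda(1+2\tau^2)^3}.
$$

Lemmas C.3 and C.1 give $\eta_*$ with $v_r(\eta_*)\le n^{\beta_\tau-1/2+o(1)}$. Its variance and third cumulant are $1+\tau^2$ and $\omega$, up to polynomially small errors. The same holds after adding an independent $D'$ with $|D'|\le\epsilon_1$. For large $n$, all these laws have skewness at least $\delta_n$. Part 2 of Theorem 3.1 therefore gives

$$
\mathfrak M(\mathcal P_\epsilon(\delta_n))\ge c\min\big\{n^{-\alpha}/\delta_n,\ n^{-\beta_\tau-o(1)}\big\}.
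$$

Here the term with $j=1$ has been dropped because it is of the larger order $n^{a-\alpha}$.

As $\tau\downarrow0$, $\beta_\tau\downarrow\beta$. If $\lambda<\lambda_*$, fix $\tau$ with $\beta_\tau<\alpha$. The minimum is then its first term, which proves part 1. If $\lambda>\lambda_*$, the minimum is its second term for every $\tau$. Letting $\tau\downarrow0$ proves part 2. ∎
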